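# The energy cost of optimal illumination in active array imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider narrow band imaging of a fixed number of localized scatterers with an active array of $N$ transducers. Each echo carries independent white Gaussian noise, and each illumination may depend on all earlier echoes. We determine, with the sharp constant as $N\to\infty$, the transmitted energy needed to find the signal subspace of the response matrix when nothing is known about its singular vectors. It is $\Gamma N\log N$, where $\Gamma$ is the value of an explicit quadratic program in the singular values and their multiplicities, which are held fixed. Below this energy every adaptive method fails for uniformly random singular vectors. Above it, iterative time reversal with a memory tuned to the singular values succeeds. Illuminations fixed in advance need energy at least of order $N^2$. For distinct singular values $\Gamma=\sigma_{\min}^{-2}$, and it is enough to know $\sigma_{\min}$ and an upper bound on the others. When the Green's function vectors of $K\to\infty$ pixels are known and incoherent, with $\log K=N^{o(1)}$, time reversal with memory followed by $\ell_1$ minimization locates the scatterers with energy $(1+o(1))\sigma_{\min}^{-2}N\log\log K$. This is optimal for one scatterer and independent random Green's function vectors when $K\ge N^{1+\delta}$ for a fixed $\delta>0$.

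## 1. Introduction

We ask how much energy an active array must transmit to find a few small scatterers from noisy echoes. At one frequency, $N$ transducers and $M$ scatterers are described by a complex symmetric response matrix $P$ of rank $M$. The hybrid $\ell_1$ method of Chai, Moscoso and Papanicolaou [4], and its extension to multiple scattering [5], use the singular vectors of $P$ as optimal illuminations. In [4] it is proposed to acquire these vectors by iterative time reversal [16, 13], without measuring $P$. The cost of this acquisition in noise is not analyzed there. The difficulty is that good illuminations must be learned from echoes which, at first, are almost entirely noise.

Optimal illumination was studied in [2] at infinite signal-to-noise ratio. In wireless communications the same iteration is known as ping-pong beam training. Its sensitivity to noise has led to schemes that accumulate past echoes [14] and to learned schemes [10], and convergence bounds for the noisy power method are given in [8]. The closest lower bounds count exact products with a fixed spiked random matrix [18], rounds of noisy linear measurements [11], or scalar observations in a bandit problem [17]. They give orders of magnitude, and do not identify the optimal use of an energy budget that can be divided among arbitrarily many illuminations.

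In this paper we solve that problem to leading order, for fixed $M$ and $N\to\infty$. Let $\sigma_1>\dots>\sigma_J>0$ be the distinct singular values of $P$, with multiplicities $m_1,\dots,m_J$, and set

$$
\Gamma=\max_{x_1,\dots,x_J\ge0}\Big\{2\sum_j\frac{x_j}{\sigma_j}-\sum_{i,j}\frac{2x_ix_j}{m_i+m_j}\Big\}.\tag{1}
$$

Theorems 3.1 and 4.1 show that the least energy with which a focusing gain $G$ can be reached on the whole signal subspace is

$$
(\Gamma+o(1))\,N\log G,\qquad G\to\infty,\quad G\le N/2 .
$$

The lower bound holds for uniformly random singular vectors, which model an unknown strongly scattering medium, and hence in the worst case. The upper bound holds for all singular vectors and uses the singular values. Recovery of $P$ in operator norm has the threshold $\Gamma N\log N$.

For distinct singular values $\Gamma=\sigma_J^{-2}$, so the whole subspace costs no more than its weakest direction. In that case neither $M$ nor the spectrum has to be known, only bounds on the singular values (Theorem 4.2). A related effect of spectral gaps on single-vector Krylov methods was found in [12].

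If the medium is known and the scatterers occupy some of $K$ incoherent pixels, the iteration can be stopped long before the singular vectors emerge. Energy of order $N\log\log K$ then suffices for exact localization by $\ell_1$ minimization (Theorem 5.1). For one scatterer in a known random medium, with $K\ge N^{1+\delta}$ and $\log K=N^{o(1)}$, this is sharp, including the constant (Theorem 5.2). Fixed illuminations need order $N\log K$ in that setting. Gains from adaptivity are familiar when pixels can be measured separately [9], which is impossible here because $K\gg N$.

The lower bound has two steps. An integration by parts shows that every adaptive method obeys the same inequality as a causal linear filter applied to its echoes. A deterministic inequality for such filters then produces the matrix $2/(m_i+m_j)$ in (1).

The paper is arranged as follows. Section 2 gives the model, section 3 the lower bound, and section 4 the methods that attain it. Section 5 treats imaging in a known medium, and section 6 compares other ways of illuminating. We conclude in section 7. Two proofs are given in the appendices.

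## 2. Active array imaging with limited energy

Let $g_k\in\mathbb C^N$ be the normalized Green's function vector of the $k$th pixel. If the scatterers occupy a set $I_0$ of $M$ pixels, then

$$
P=\sum_{k,l\in I_0}a_{kl}\,g_kg_l^\top .\tag{2}
$$

The symmetric matrix $(a_{kl})$ is diagonal in the Born approximation and full in the Foldy–Lax model. We assume that $P$ has rank $M$. Its singular value decomposition can be written as

$$
P=U\Sigma U^\top,\qquad U^*U=I_M,\qquad \Sigma=\operatorname{diag}(\sigma_1I_{m_1},\dots,\sigma_JI_{m_J}).
$$

The range $\mathcal S$ of $U$ is the signal subspace. In sections 2–4 the matrix $\Sigma$ is fixed and $U$ is unknown. Multiplying $P$ by a constant only rescales the energy.

A *protocol* sends illuminations $f_1,\dots,f_n\in\mathbb C^N$ and records

$$
b_t=Pf_t+w_t .
$$

The $w_t$ are independent, with independent circular complex Gaussian entries of variance one. Each $f_t$ is a measurable function of $b_1,\dots,b_{t-1}$ and of an independent random seed. The number $n$ of shots is finite but unrestricted. The protocol *has energy $NT$* if $\sum_t\|f_t\|^2\le NT$ almost surely.

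The output is an $N\times M$ matrix $Y$ with orthonormal columns. If $\theta$ is the largest principal angle between its range and $\mathcal S$, its *gain* is

$$
G=N\cos^2\theta=N\,s_{\min}(U^*Y)^2 .
$$

A random guess has gain $O(1)$ in probability, and the exact subspace has gain $N$.

The maximum in (1) is attained, since the quadratic form is at least $(\sum_jx_j)^2/M$ for $x\ge0$. For a maximizer $x$, put $h(\tau)=\sum_jx_je^{-m_j\tau/2}$. The optimality conditions give

$$
\int_0^\infty h^2\,d\tau=\Gamma,\qquad \sigma_j\int_0^\infty h(\tau)e^{-m_j\tau/2}\,d\tau\ge1\quad(1\le j\le J).\tag{3}
$$

This function will be the memory of the optimal protocol.

If all $m_j=1$, then $\Gamma=\sigma_J^{-2}$. If $J=1$, then $\Gamma=M\sigma_1^{-2}$. If $(m_1,m_2)=(2,1)$ and $s=\sigma_1/\sigma_2$, then

$$
\sigma_2^2\,\Gamma=\begin{cases}2/s^2,&1<s\le4/3,\\ 18/s^2-24/s+9,&4/3\le s\le3/2,\\ 1,&s\ge3/2.\end{cases}
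$$

Below, $C$ denotes constants that may depend on $\Sigma$ and on other fixed parameters, but not on $N$. "With high probability" means with probability tending to one as $N\to\infty$. Write

$$
c_t=U^\top f_t,\qquad Q_t=\sum_{s\le t}c_sc_s^* .
$$

The next result says that a protocol can aim at a direction of $\mathcal S$ only in proportion to the energy it has already delivered there. It is proved in Appendix A.

**Proposition 2.1.** *Let $U$ be uniformly distributed, and consider any protocol of energy $NT$ with $1\le T\le N$. There are random vectors $r_t\in\mathbb C^M$ with $\mathbb E\sum_t\|r_t\|^2\le CT^2$ such that, with high probability,*

$$
\big|\zeta^\top(\Sigma^{-1}c_t-r_t)\big|^2\le(1+CN^{-1/4})\frac{\|f_t\|^2}{N}\,\zeta^*(I+Q_{t-1})\zeta\tag{4}
$$

*for all $t$ and all $\zeta\in\mathbb C^M$. The estimates are uniform over protocols.*

## 3. A limit for all adaptive illuminations

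**Theorem 3.1.** *Let $U$ be uniformly distributed. For every protocol of energy $NT$ with $T\ge1$, and every $a\ge1$,*

$$
\mathbb P\big(G>a\,T^2e^{T/\Gamma}\big)\le C/a+o(1),
$$

*uniformly in the protocol, $T$ and $a$. In particular, if $G_N\to\infty$ and $T\le(\Gamma-\varepsilon)\log G_N$ with $\varepsilon>0$ fixed, then $\mathbb P(G\ge G_N)\to0$.*

The constant $\Gamma$ comes from the following deterministic inequality.

**Lemma 3.2.** *Let $\psi:[0,n]\to\mathbb C^M$ and $e:[0,n]\to[0,\infty)$ be piecewise constant, and let $Q(t)=I+\int_0^t\psi\psi^*$. Suppose that*

$$
|\zeta^\top\Sigma^{-1}\psi(t)|^2\le e(t)\,\zeta^*Q(t)\zeta\qquad\text{for all }\zeta\in\mathbb C^M\text{ and almost all }t.
$$

*If $Q(n)\succeq gI$ with $g\ge1$, then $\int_0^ne\ge\Gamma\log g$.*

**Proof.** Assume $g>1$. Split $\psi$ and $Q$ into blocks $\psi_j$ and $Q_{ij}$ according to the multiplicities. Put

$$
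S_j=\operatorname{Re}Q_{jj},\qquad p_j=S_j^{-1}\psi_j,\qquad \lambda_j=\psi_j^*S_j^{-1}\psi_j .
$$

The matrix $S_j$ is real symmetric, $S_j\succeq I$, and $\lambda_j=(\log\det S_j)'$. Hence

$$
L_j:=\int_0^n\lambda_j\ge m_j\log g .
$$

Take $\zeta_j=\beta_j\overline{p_j}$ with constants $\beta_j\ge0$. Since $2\sqrt{ab}\le a+b$, the hypothesis gives

$$
e\ge2\sum_j\frac{\beta_j\lambda_j}{\sigma_j}-\sum_{i,j}\beta_i\beta_j\operatorname{Re}\big(p_i^*\overline{Q_{ij}}\,p_j\big).\tag{5}
$$

We claim that

$$
\int_0^n\operatorname{Re}\big(p_i^*\overline{Q_{ij}}\,p_j\big)\le\frac{2L_iL_j}{L_i+L_j}.\tag{6}
$$

Write $Q_{ij}=X_1+\mathrm iX_2$ with $X_1,X_2$ real. The integrand equals

$$
\operatorname{Re}(p_i^*X_1p_j)+\operatorname{Im}(p_i^*X_2p_j).
$$

For a real matrix $X$, define the nonnegative quantities

$$
\Phi(X)=\operatorname{tr}(S_i^{-1}XS_j^{-1}X^\top),\quad D_1(X)=\|S_j^{-1/2}X^\top p_i\|^2,\quad D_2(X)=\|S_i^{-1/2}Xp_j\|^2 .
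$$

Using $Q_{ij}'=\psi_i\psi_j^*$ and $(S_j^{-1})'=-\operatorname{Re}(p_jp_j^*)$, we find

$$
\begin{aligned}
\Phi(X_1)'&=2\operatorname{Re}(p_i^*X_1p_j)-D_1(X_1)-D_2(X_1),\\
\Phi(X_2)'&=-2\operatorname{Im}(p_i^*X_2p_j)-D_1(X_2)-D_2(X_2).
\end{aligned}
$$

Since $X_2(0)=0$, the second identity gives $\int\operatorname{Im}(p_i^*X_2p_j)\le0$.

It remains to bound $\kappa=\int\operatorname{Re}(p_i^*X_1p_j)$. If $i=j$, then $X_1=S_j$ and $\kappa=L_j$, which proves (6) in this case. If $i\ne j$, then $X_1(0)=0$, and the first identity gives

$$
2\kappa\ge\int D_1(X_1)+\int D_2(X_1).
$$

The number $|p_i^*X_1p_j|^2$ is at most $\lambda_jD_1(X_1)$ and at most $\lambda_iD_2(X_1)$. By the Cauchy–Schwarz inequality,

$$
\kappa^2\le L_j\int D_1(X_1),\qquad \kappa^2\le L_i\int D_2(X_1).
$$

Thus $2\kappa\ge\kappa^2(1/L_i+1/L_j)$, and (6) follows.

Now integrate (5) with $\beta_j=x_j(\log g)/L_j$, where $x$ maximizes (1). We obtain

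$$
\int_0^ne\ge2\log g\sum_j\frac{x_j}{\sigma_j}-(\log g)^2\sum_{i,j}\frac{2x_ix_j}{L_i+L_j}\ge\Gamma\log g .\qquad\square
$$

**Proof of Theorem 3.1.** Since $G\le N$, we may assume $T\le N^{1/4}$. Append to the protocol $M$ shots, the columns of $\sqrt N\,\overline Y$. The longer protocol has energy $N(T+M)$, and its final matrix $Q_n$ satisfies $Q_n\succeq GI$.

Let $R=aT^2$. By Proposition 2.1 and Markov's inequality, both (4) and $\sum_t\|r_t\|^2\le R$ hold outside an event of probability $C/a+o(1)$. The Cauchy–Schwarz inequality then gives

$$
|\zeta^\top\Sigma^{-1}c_t|^2\le e_t\,\zeta^*\big((1+R)I+Q_{t-1}\big)\zeta,\qquad e_t=(1+CN^{-1/4})\frac{\|f_t\|^2}N+\frac{\|r_t\|^2}R .
$$

Here $\sum_te_t\le T+C$. Apply Lemma 3.2 with

$$
\psi(t)=\frac{c_{\lceil t\rceil}}{\sqrt{1+R}},\qquad e(t)=e_{\lceil t\rceil},\qquad g=1+\frac G{1+R}.
$$

It gives $G\le CaT^2e^{T/\Gamma}$. Rescaling $a$ proves the first assertion. For the second, take $a=G_N/(2T^2e^{T/\Gamma})$, which tends to infinity. $\square$

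**Remark 3.3.** If $T\le(\Gamma-\varepsilon)\log N$, then $\cos\theta\to0$ in probability. The leading $M$ left singular vectors of any estimate $\widehat P$ satisfy $\sigma_J\sin\theta\le2\|\widehat P-P\|$. So every estimate has error at least $\sigma_J/2-o(1)$ with high probability.

**Remark 3.4.** For $J=1$, Lemma 3.2 reduces to differentiating a log-determinant. That case is akin to Carleman's resolvent estimate [6] and to the power constraint for stabilization over a noisy channel [3]. The interaction of different singular values is captured by (6).

## 4. Iterative time reversal with memory

Define the real-linear map $Av=P\bar v$. It is symmetric for the inner product $\operatorname{Re}(u^*v)$. If $U_j$ is the $j$th block of $U$, then $A$ equals $\sigma_j$ on $U_j\mathbb R^{m_j}$, equals $-\sigma_j$ on $\mathrm iU_j\mathbb R^{m_j}$, and vanishes on $\mathcal S^\perp$.

We *measure* $Av$ by transmitting $\bar v$, at the cost $\|v\|^2$. For a real polynomial $q(\mu)=\sum_lq_l\mu^l$, we measure $q(A)v$ by setting $y_0=v$, measuring $y_{l+1}=Ay_l+w$, and forming $\sum_lq_ly_l$.

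Each protocol below stops if it is about to exceed its budget. It is therefore enough to bound the energy with high probability.

### 4.1. Exact threshold: arbitrary multiplicities

**Theorem 4.1.** *Let $\varepsilon>0$ and $G_N\to\infty$, with $G_N\le N/2$. There is a protocol, depending on $\Sigma$ but not on $U$, with $O(\log G_N)$ shots and energy $(\Gamma+\varepsilon)N\log G_N$, such that $G\ge G_N$ with high probability, uniformly in $U$.*

*For $G_N=N/2$, its output satisfies $\theta\to0$ in probability. Further energy $o(N\log N)$ then gives an estimate with $\|\widehat P-P\|\to0$ in probability.*

**Proof.** We build a filter that amplifies one direction in each eigenspace, at a rate proportional to $m_j$, and let the $m_j$ directions take turns.

*The filter.* Fix a small $\eta>0$ and put $H_k=(1+\eta)\delta h(k\delta)$ for $k\ge1$. Since $h$ decreases, (3) gives

$$
\sum_kH_k^2\le(1+\eta)^2\delta\,\Gamma .\tag{7}
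$$

By (3) and the convergence of Riemann sums, we can fix $\delta>0$ and an integer $\ell$ such that

$$
\sigma_j\sum_{k\le\ell}H_ke^{-m_jk\delta/2}\ge1\qquad\text{for all }j.\tag{8}
$$

Given an input $v_0$, the filter forms

$$
v_t=\sum_{s<t}H_{t-s}\,(Av_s+w_s),\qquad t=1,\dots,n,
$$

and returns $v_n$. Thus $v_t$ is $p_t(A)v_0$ plus noise, where $p_0=1$ and $p_t(\mu)=\mu\sum_{s<t}H_{t-s}p_s(\mu)$.

All $p_t(\sigma_j)$ are positive. Induction from the first $\ell$ values, using (8), gives $p_t(\sigma_j)\ge C_\delta^{-1}e^{m_jt\delta/2}$. Put $L=n\delta$ and

$$
\alpha_j=e^{m_jL/2}/p_n(\sigma_j)\le C_\delta .
$$

Here and below, $C_\delta$ does not depend on $n$.

*The stages.* Let $q_j$ be the polynomial of degree $2J-1$ that equals one at $\sigma_j$ and vanishes at the other points $\pm\sigma_i$. Set $z_r=0$ for $r\le0$. In stage $r=1,\dots,R$, measure

$$
v_0=\sum_j\alpha_j\,q_j(A)z_{r-m_j},
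$$

apply the filter, and call the result $z_r$. We take

$$
R=\big\lceil L^{-1}\log\big(G_N\sqrt{\log G_N}\big)\big\rceil .
$$

Let $\xi^j_r\in\mathbb R^{m_j}$ be the component of $z_r$ in the eigenspace of $\sigma_j$. By the choice of $q_j$ and $\alpha_j$,

$$
\xi_r^j=e^{m_jL/2}\xi^j_{r-m_j}+\nu^j_r .
$$

For each $j$, the $\nu_r^j$ are independent, identically distributed, nondegenerate isotropic Gaussian vectors, whose law does not depend on $N$. Hence $\xi^j_r$ is isotropic Gaussian with variance comparable to $e^{rL}$. Vectors $\xi^j_r$ from different residue classes of $r$ modulo $m_j$ are independent. The components of $z_r$ in the negative eigenspaces have bounded variance.

*The energy.* In $\mathcal S^\perp$, every vector that we form is a deterministic real combination of noise vectors. For $t\ge1$, the variance per coordinate of $v_t$ is bounded by (7), and so is that of $z_r$. The variance per coordinate, summed over the shots of one stage, is therefore at most $(1+\eta)^2\Gamma L+C_\delta$. Fix $n$ so large that $C_\delta\le\eta L$.

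The energies in the $N-M$ coordinates of $\mathcal S^\perp$ are independent Gaussian quadratic forms with a common law. Each has variance at most the square of its mean. By Chebyshev's inequality, their sum is with high probability at most

$$
\big((1+\eta)^2\Gamma+\eta+o(1)\big)N\log G_N .
$$

The expected energy in $\mathcal S$ is $O(\sum_{r\le R}e^{rL})=O(G_N\sqrt{\log G_N})$, which is $o(N\log G_N)$. For small $\eta$ the budget is respected.

*The output.* Measure the $M$ vectors $q_j(A)z_{R-k}$, $0\le k<m_j$, at negligible further cost. Let $B$ be the matrix with these columns, and let $Y$ be an orthonormal basis of its range. Then

$$
U^*B=\operatorname{diag}(\Xi_1,\dots,\Xi_J)+O_{\mathbb P}(1),
$$

where $\Xi_j$ has the independent Gaussian columns $\xi^j_{R-k}$. So $s_{\min}(U^*B)^{-1}=O_{\mathbb P}(e^{-RL/2})$. Also $\|(I-UU^*)B\|=O_{\mathbb P}(\sqrt N)$. Therefore

$$
\tan^2\theta\le\frac{\|(I-UU^*)B\|^2}{s_{\min}(U^*B)^2}=O_{\mathbb P}\Big(\frac N{G_N\sqrt{\log G_N}}\Big).
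$$

Since $G=N/(1+\tan^2\theta)$ and $G_N\le N/2$, we have $G\ge G_N$ with high probability. None of these distributions depends on $U$.

If $G_N=N/2$, the same bound gives $\theta\to0$. Transmit each column of $\overline Y$ with energy $N\sqrt{\log N}$. This gives $P\overline Y$ with error $o_{\mathbb P}(1)$. Multiplying by $Y^\top$ gives $\widehat P$, since $\|P-P\overline YY^\top\|\le\sigma_1\sin\theta$. $\square$

### 4.2. Distinct singular values: an unknown spectrum

Suppose that we know only bounds $0<\sigma_*\le\sigma_J$ and $\sigma_1\le\sigma^*$. An exponential memory gives the update

$$
z\leftarrow\gamma\,\big(z+\beta(Az+w)\big),\qquad \gamma=e^{-\delta/2},\quad\beta=(1+\eta)\delta/\sigma_* .\tag{9}
$$

This is a linear form of Oja's rule [15], and is close to the summation of echoes in [14]. Given $\eta>0$, fix $\delta$ so small that $1+(1+\eta)\delta\ge e^\delta$ and $\beta\sigma^*\le1$.

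The update multiplies the eigenspace of $\sigma_j$ by $a_j=\gamma(1+\beta\sigma_j)\ge e^{\delta/2}$. It multiplies the other eigenspaces by numbers in $[0,\gamma]$. The variance per coordinate that it accumulates in $\mathcal S^\perp$ is at most

$$
\frac{\gamma^2\beta^2}{1-\gamma^2}\le(1+\eta)^2\delta\,\sigma_*^{-2}.\tag{10}
$$

Strong directions grow faster than weak ones and would exhaust the budget. We suppress each of them once its singular value can be measured.

**Theorem 4.2.** *Let $\varepsilon>0$. There is a protocol of energy $(1+\varepsilon)\sigma_*^{-2}N\log N$, depending only on $N,\varepsilon,\sigma_*,\sigma^*$, with the following property. For every fixed $\Sigma$ with simple singular values in $[\sigma_*,\sigma^*]$, it determines $M$ with high probability, and its output satisfies $\theta\to0$ in probability, uniformly in $U$.*

**Proof.** Start with $z=0$ and an empty list. Put $n=\lceil\sqrt{\log N}\rceil$ and $N_0=N\exp(-(\log N)^{3/4})$. Perform the following block $\lceil(\log N)/(n\delta)\rceil$ times.

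(i) Apply (9) $n$ times.

(ii) Replace $z$ by the measured value of $\prod_s(A-s)z$, where $s$ runs over the list.

(iii) Measure $Az$ twice, obtaining $b'$ and $b''$. If $\operatorname{Re}z^*b'\ge N_0$, store $z$ and add $s=\operatorname{Re}(b'^*b'')/\operatorname{Re}(z^*b')$ to the list.

There are $O(\log N)$ shots. Let $\xi_j$ be the coordinate of $z$ in the eigenspace of $\sigma_j$. With high probability, all of the following hold.

- Each noise vector has a component of norm at most $\log N$ in $\mathcal S$.
- The components of the noise vectors in $\mathcal S^\perp$ have Gram matrix $N(I+o(1))$ in operator norm.
- In (iii), the inner product of a fresh noise vector with $z$, $Az$ or $b'$ is at most $\log N$ times the norm of that vector.
- After the first block, $a_j^n/\log N\le|\xi_j|\le a_j^n\log N$ for every $j$.

We work on this event. We show by induction over the blocks that the $j$th entry of the list is $\sigma_j+O(N^{-\kappa})$, and that $\xi_j^2\le N_0e^{C\sqrt{\log N}}$ throughout. Here $\kappa>0$ is a constant that may be reduced finitely many times.

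While these statements hold, the polynomial in (ii) has bounded degree and coefficients. Its effect on the nonpositive eigenspaces is damped by the factor $\gamma^n$ in the next block. So the components in the negative eigenspaces stay $O(\log N)$, and the component in $\mathcal S^\perp$ stays $O(\sqrt N)$. Hence

$$
\operatorname{Re}z^*b'=\sum_j\sigma_j\xi_j^2+O(\sqrt N\log N),\qquad \operatorname{Re}b'^*b''=\sum_j\sigma_j^2\xi_j^2+O(\sqrt N\log N).\tag{11}
$$

If $\sigma_j$ has been listed, a block multiplies $\xi_j$ by at most $N^{-\kappa+o(1)}$ and adds $N^{o(1)}$. Such a coordinate is polynomially smaller than $\sqrt{N_0}$ at all later tests.

If $\sigma_j$ has not been listed, step (ii) multiplies $\xi_j$ by a factor whose modulus lies in $[C^{-1},C]$. The noise added in a block is $O(a_j^n\log N)$, which is negligible beside $a_j^n|\xi_j|$ after the first block. Thus, after $r$ blocks,

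$$
|\xi_j|=a_j^{rn}e^{O(\sqrt{\log N})}.\tag{12}
$$

Let $j$ be the first unlisted index. By (11), the next entry is made when $\xi_j^2$ reaches the order of $N_0$, with an overshoot of at most $e^{C\sqrt{\log N}}$. By (12), this happens when $rn=(1+o(1))\log N/(2\log a_j)$. The $a_j$ decrease strictly, so all other signal coordinates are then $O(N^{-\kappa}|\xi_j|)$. Equation (11) gives $s=\sigma_j+O(N^{-\kappa})$, which completes the induction.

Since $a_J\ge e^{\delta/2}$ and $Ne^{-C\sqrt{\log N}}\gg N_0$, equation (12) shows that all $M$ entries are made by the last block. No further entry is made.

The energy spent in $\mathcal S$ is $o(N)$. For $\mathcal S^\perp$, use (10) and the Gram matrix estimate, which applies to adaptively chosen coefficients. Steps (ii) and (iii), together with the transient that follows them, cost $O(N)$ per block. The total is at most $((1+\eta)^2+o(1))\sigma_*^{-2}N\log N$.

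The stored vectors span a subspace with $\tan\theta\le C\sqrt{N/N_0}$. We finish with the noisy power method [8]. Replace an orthonormal basis $Y$ by one for the range of the measured matrix $\sqrt{BN}\,P\overline Y+W$, where $B>0$ is a scalar.

With high probability, $\|W\|\le2\sqrt N$ and $\|U^*W\|\le\log N$ in every iteration. As long as $\cos\theta\ge N^{-1/4}$, this gives

$$
\tan\theta_{\rm new}\le\frac{2\sqrt N}{\sigma_*\sqrt{BN}\cos\theta-\log N}\le\frac{4(1+\tan\theta)}{\sigma_*\sqrt B}.
$$

After $\lceil(\log N)^{3/4}\rceil$ iterations with $B=(16/\sigma_*)^2$, we have $\tan\theta\le1$. One more iteration with $B=\sqrt{\log N}$ gives $\theta\to0$. These iterations cost $o(N\log N)$. Taking $\eta$ small completes the proof. $\square$

## 5. Imaging with $\ell_1$ minimization in a known medium

Suppose now that the unit vectors $g_1,\dots,g_K$ in (2) are known. Let $\mu=\max_{k\ne l}|g_k^*g_l|$ be their coherence. We run (9) from $z=0$ for $\lceil(1+\eta)\delta^{-1}\log\log K\rceil$ steps, and solve

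$$
\min_{\rho\in\mathbb C^K}\ \frac12\Big\|z-\sum_k\rho_kg_k\Big\|^2+\tau\|\rho\|_1,\qquad\tau=(\log K)^{1/2+\eta/4}.\tag{13}
$$

**Theorem 5.1.** *Fix $M$ and $\varepsilon,\kappa>0$. Assume that $(2M-1)\mu\le1-\kappa$, that $K\to\infty$ with $\log K=N^{o(1)}$, and that the $M$ nonzero singular values of $P$ lie in a fixed known interval $[\sigma_*,\sigma^*]\subset(0,\infty)$. They need not be distinct. For small $\eta$, with high probability the procedure uses energy at most $(1+\varepsilon)\sigma_*^{-2}N\log\log K$, and (13) has a unique solution, whose support is $I_0$.*

**Proof.** By (10) and the concentration argument in Theorem 4.1, the energy in $\mathcal S^\perp$ is at most $((1+\eta)^3+o(1))\sigma_*^{-2}N\log\log K$ with high probability. The expected energy in $\mathcal S$ is $(\log K)^{O(1)}=o(N)$.

Write $z=\Psi\alpha+z_\perp$, where $\Psi$ has columns $g_k$, $k\in I_0$, and $z_\perp\in\mathcal S^\perp$. The entries of $U^*z$ are independent centered Gaussians, each with mean square at least $C^{-1}(\log K)^{1+\eta}$.

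We have $\alpha_k=d_k^*z$, where $(d_k)$ is the dual basis in $\mathcal S$, and $\|d_k\|\ge1$. So the real or the imaginary part of $\alpha_k$ has variance at least $C^{-1}(\log K)^{1+\eta}$. Hence $\min_k|\alpha_k|>2\tau$ with high probability. By (10) and a union bound,

$$
\max_{k\le K}|g_k^*z_\perp|=O_{\mathbb P}(\sqrt{\log K})=o_{\mathbb P}(\tau).
$$

The rest is the standard coherence argument [19]. In the maximum row sum norm,

$$
\|(\Psi^*\Psi)^{-1}\|\le\frac1{1-(M-1)\mu}\le2 .
$$

The minimizer of (13) among vectors supported in $I_0$ is $\rho=\alpha-\tau(\Psi^*\Psi)^{-1}s$ for some $s$ with $\|s\|_\infty\le1$. None of its entries vanishes. Its residual is $z_\perp+\tau\Psi(\Psi^*\Psi)^{-1}s$. For $k\notin I_0$, the inner product of this residual with $g_k$ has modulus at most

$$
o_{\mathbb P}(\tau)+\frac{M\mu}{1-(M-1)\mu}\,\tau\le\big(1-\kappa+o_{\mathbb P}(1)\big)\tau .
$$

The optimality conditions thus hold strictly off $I_0$. Since $\Psi$ has full column rank, this is the unique minimizer. $\square$

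The double logarithm cannot be removed in a strongly scattering medium.

**Theorem 5.2.** *Let $g_1,\dots,g_K$ be independent and uniform on the unit sphere of $\mathbb C^N$. Assume $K\ge N^{1+\delta_0}$ for a fixed $\delta_0>0$, and $\log K=N^{o(1)}$. Let $P=\sigma g_kg_k^\top$ with $k$ uniform, and fix $\varepsilon\in(0,1)$. With high probability over the $g_l$, every protocol of energy $(1-\varepsilon)\sigma^{-2}N\log\log K$ finds $k$ with probability $o(1)$, even though it knows $\sigma$ and all the $g_l$.*

The proof is in Appendix B. These random vectors have $\mu\to0$ in probability, so Theorem 5.1 gives the matching upper bound.

## 6. Comparison with other methods of illumination

### 6.1. Illuminations fixed in advance

Measuring the full response matrix, or using random illuminations, is exponentially less efficient.

**Proposition 6.1.** *Consider a protocol of energy $NT$ whose illuminations do not depend on the echoes.*

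(i) *If $U$ is uniform, then $\mathbb E\,G\le2T\operatorname{tr}\Sigma^2+2M\log2$. Thus $\theta\to0$ requires energy at least of order $N^2$.*

(ii) *In the setting of Theorem 5.2, finding $k$ with high probability requires energy at least $(1-o(1))\sigma^{-2}N\log K$.*

**Proof.** Comparison with pure noise shows that the mutual information $\mathcal I$ between the unknown and the data is at most $\mathbb E\sum_t\|Pf_t\|^2$.

In (i), this gives $\mathcal I\le T\operatorname{tr}\Sigma^2$. For a fixed unit vector $y$, the variable $\|U^*y\|^2$ has the Beta$(M,N-M)$ law. Its moments give $\mathbb E\exp(N\|U^*y\|^2/2)\le2^M$. Apply the Donsker–Varadhan inequality with $y$ the first column of $Y$. Since $G\le N\|U^*y\|^2$, we obtain $\mathbb E\,G/2\le\mathcal I+M\log2$.

In (ii), $\|K^{-1}\sum_kg_kg_k^*\|=(1+o(1))/N$ with high probability [20]. So $\mathcal I\le(1+o(1))\sigma^2T$, and Fano's inequality applies. $\square$

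### 6.2. Time reversal without memory

Consider the classical iteration $f_{t+1}=\beta\bar b_t$ with constant amplification, for one scatterer. While noise dominates the echoes, a shot costs about $\beta^2N$ and multiplies the gain by about $\beta^2\sigma^2$. The energy per unit of $\log G$ is then $N\beta^2/\log(\beta^2\sigma^2)$, whose minimum is $eN\sigma^{-2}$.

If the singular vectors are found one at a time from fresh starts, these costs add up to $e\sum_jm_j\sigma_j^{-2}$ in place of $\Gamma$. This count is given only for comparison. Memory removes the factor $e$, and amplifying all eigenspaces together removes the sum when the singular values are distinct.

## 7. Conclusion

For a fixed spectrum and unknown singular vectors, acquiring the optimal illuminations in white Gaussian noise costs $(\Gamma+o(1))N\log N$, and a linear form of time reversal attains this cost. With known incoherent Green's function vectors, localization needs only the first $O(\log\log K)$ iterations.

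The results are asymptotic. We have not estimated how the lower order terms depend on $M$ or on small gaps between singular values. For repeated singular values, the optimal protocol uses the spectrum. The lower bounds concern random media, and the structure of a known homogeneous medium may permit smaller energies.

## Appendix A. Proof of Proposition 2.1

Let $\mathcal F_t$ be generated by the seed and $b_1,\dots,b_t$. Put

$$
Z_t=\sum_{s\le t}w_sf_s^*,\qquad W_t=Z_t\overline U=\sum_{s\le t}w_sc_s^*,\qquad r_t=\Sigma^{-1}c_t-N^{-1}W_{t-1}^\top f_t .
$$

The left side of (4) is then $N^{-2}|f_t^\top W_{t-1}\zeta|^2$.

**The size of $r_t$.** We integrate by parts in the posterior distribution, as in the van Trees inequality [7]. Fix $t$ and a column $u$ of $U$, with singular value $\sigma$. Condition on $\mathcal F_{t-1}$ and on the other columns. Let $V$ be the orthogonal complement of those columns.

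The unit sphere of $V$ has real dimension $d=2(N-M)+1$. On it, $u$ has density proportional to $e^{\ell}$, where

$$
\ell(u)=-\sum_{s<t}\|b_s-Pf_s\|^2 .
$$

Write $Z=Z_{t-1}=\sum_{s<t}(b_s-Pf_s)f_s^*$. The derivatives of $\ell$ in a direction $y\in V$ are

$$
\begin{aligned}
\ell'[y]&=2\sigma\operatorname{Re}\big(y^*Z\bar u+u^*Z\bar y\big),\\
\ell''[y,y]&=4\sigma\operatorname{Re}(y^*Z\bar y)-2\sigma^2\sum_{s<t}\|(yu^\top+uy^\top)f_s\|^2 .
\end{aligned}
$$

Let $v$ be an $\mathcal F_{t-1}$-measurable unit vector, and let $\xi$ be the projection of $\bar v$ on $V$. Put

$$
\phi=\operatorname{Re}(\xi^*u)=\operatorname{Re}(v^\top u),\qquad X=\xi-\phi u,\qquad D=\ell'[X]-d\,\phi .
$$

The field $X$ is the gradient of $\phi$ on the sphere, and its divergence is $-d\,\phi$. The divergence theorem applied to $De^\ell X$ gives $\mathbb E D^2=-\mathbb E\,\partial_XD$ under the conditional law.

We have $\|X\|\le1$, $\partial_X\phi=\|X\|^2$ and $\partial_XX=-\|X\|^2u-\phi X$. Hence

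$$
|\partial_XD|=\big|\ell''[X,X]+\ell'[\partial_XX]-d\|X\|^2\big|\le C\big(NT+\|Z\|_F\big).
$$

Next, expand $D=\ell'[\xi]-\phi\,\ell'[u]-d\,\phi$. The quantities $u^*Z\bar\xi$, $u^*Z\bar u$ and $(\xi-\bar v)^*Z\bar u$ all have modulus at most $\|U^*Z\|_F$, because $\xi-\bar v\in\mathcal S$. Therefore

$$
\big|D-2\operatorname{Re}\big(\sigma v^\top Z\bar u-Nv^\top u\big)\big|\le C\big(1+\|U^*Z\|_F\big).
$$

The entry of $r_t$ that belongs to $u$ is $(Nf_t^\top u-\sigma f_t^\top Z\bar u)/(\sigma N)$. If $f_t\ne0$, take $v=f_t/\|f_t\|$ and $v=\mathrm if_t/\|f_t\|$, and sum over the columns. This gives

$$
\mathbb E\|r_t\|^2\le CN^{-2}\,\mathbb E\Big[\|f_t\|^2\big(NT+\|Z_{t-1}\|_F+\|U^*Z_{t-1}\|_F^2\big)\Big].
$$

Given $U$, the processes $Z_t$ and $U^*Z_t$ are martingales, with $\mathbb E\|Z_n\|_F^2\le N^2T$ and $\mathbb E\|U^*Z_n\|_F^2\le MNT$. Sum over $t$, using $\sum_t\|f_t\|^2\le NT$ and Doob's inequality. The result is $\mathbb E\sum_t\|r_t\|^2\le CT^2$.

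**The size of $W_t$.** We use the method of mixtures [1]. Fix $U$ and a unit vector $\zeta$. Put $y_t=W_t\zeta$ and $q_t=\zeta^*Q_t\zeta\le N^2$.

For $\lambda\in\mathbb C^N$, the process $\exp(2\operatorname{Re}\lambda^*y_t-\|\lambda\|^2q_t)$ is a martingale with mean one. Averaging over a complex Gaussian $\lambda$ with covariance $\kappa I$ gives the martingale

$$
(1+\kappa q_t)^{-N}\exp\Big(\frac{\|y_t\|^2}{q_t+1/\kappa}\Big).
$$

By the maximal inequality, outside an event of probability $e^{-\sqrt N}$,

$$
\|y_t\|^2\le(q_t+1/\kappa)\big(N\kappa q_t+\sqrt N\big)\qquad\text{for all }t.
$$

Use this for the $O(\log N)$ values $\kappa=2^{-k}N^{-1/4}$ with $1\le2^k\le4N^2$. For each $t$, choose $k$ with $2^{k-1}<1+q_t\le2^k$. We obtain

$$
\|W_t\zeta\|^2\le(1+4N^{-1/4})\,N\,\zeta^*(I+Q_t)\zeta .
$$

With high probability this holds simultaneously on an $N^{-2}$-net of the unit sphere of $\mathbb C^M$, which has at most $(3N^2)^{2M}$ points. It then gives $\|W_t\|\le CN^{3/2}$. Also $\|(I+Q_t)^{1/2}\|\le2N$ and $\zeta^*(I+Q_t)\zeta\ge1$. So the inequality extends from the net to all unit vectors, with $C$ in place of $4$. The Cauchy–Schwarz inequality now gives (4). $\square$

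## Appendix B. Proof of Theorem 5.2

By rescaling, take $\sigma=1$. Fix a small $\eta>0$, and for unit vectors $v$ put $X_k(v)=N|g_k^\top v|^2$.

**The Green's function vectors.** We claim that, with high probability,

$$
\frac1K\sum_kX_k(v)\,\mathbf 1\{X_k(v)>(1+\eta)y\}\le2(1+\eta)\,y\,e^{-y}\tag{B.1}
$$

for all unit $v$ and all $y$ with $\log\log K\le y\le4(\log K)^{1-\varepsilon/2}$.

Realize the $g_k$ by normalizing standard complex Gaussian vectors. With high probability, all of these have squared norm $(1+o(1))N$. For $s\ge N$, an $N\times s$ standard complex Gaussian matrix has norm at most $C\sqrt s+x$ with probability at least $1-e^{-x^2}$, by Gaussian concentration [20].

Take $x^2=s(2+\log(K/s))$ and a union bound over the at most $(eK/s)^s$ index sets $I$ of size $s$. With high probability, for all $s\ge N$, all such $I$ and all unit $v$,

$$
\sum_{k\in I}X_k(v)\le(1+o(1))\,s\Big(C+\sqrt{2+\log(K/s)}\Big)^2 .
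$$

For $s=\lceil Ke^{-y}\rceil$, which is $K^{1-o(1)}\ge N$, the right side is at most $(1+\eta)ys$. So fewer than $s$ of the $X_k(v)$ exceed $(1+\eta)y$, and their sum is at most $(1+\eta)ys$. This proves (B.1). Fix vectors $g_k$ for which it holds.

**Change of measure.** This step adapts the truncated likelihood moments of [18]. Let $\mathbb P_0$ be the law under which the echoes are pure noise and $k$ is independent of them. Put $\Lambda_t=\sum_{s\le t}|g_k^\top f_s|^2$, and include $k$ in the filtration.

If $\mathcal L_t$ is the likelihood ratio, then $\mathcal L_t^qe^{-q(q-1)\Lambda_t}$ is a $\mathbb P_0$-martingale. Suppose that an event $B$ is determined at a stopping time $\nu$, that $\Lambda_\nu\le\lambda$ on $B$, and that $\mathbb P_0(B)\le e^{-y}$ with $y>\lambda$. Hölder's inequality with $q=\sqrt{y/\lambda}$ gives

$$
\mathbb P(B)\le\exp\big(-(\sqrt y-\sqrt\lambda)^2\big).\tag{B.2}
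$$

**Growth of $\Lambda$.** A shot $f$ can be simulated by $p$ shots $f/\sqrt p$, by summing the echoes and dividing by $\sqrt p$. So we may assume $\|f_t\|\le1$.

Assign a shot to round $l$ if the cumulative energy, including that shot, lies in $((l-1)\eta N,l\eta N]$. Each round has energy at most $(1+\eta)\eta N$ for large $N$. Define

$$
\lambda_0=\log\log K,\qquad\lambda_l=\frac{\lambda_{l-1}}{1-\eta(1+\eta)^5}.
$$

There are at most $\lceil(1-\varepsilon)\eta^{-1}\log\log K\rceil$ rounds. For small $\eta$, all the corresponding $\lambda_l$ are therefore at most $(\log K)^{1-\varepsilon/2}$.

Let $B_l$ be the event that $l$ is the first round at whose end $\Lambda>\lambda_l$. It is determined at the first time $\nu$ with $\Lambda_\nu>\lambda_l$, and $\Lambda_\nu\le\lambda_l+1$ on $B_l$.

Put $y=(1+\eta)^2\lambda_l$. The shots of round $l$ with $X_k(f_t/\|f_t\|)\le(1+\eta)y$ add at most

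$$
\eta(1+\eta)^4\lambda_l\le\lambda_l-\lambda_{l-1}-1
$$

to $\Lambda$. On $B_l$, the other shots of that round must therefore add more than one. By (B.1), their expected contribution under $\mathbb P_0$ is at most $Cye^{-y}\le e^{-(1+\eta)\lambda_l}$. Markov's inequality and (B.2) give $\mathbb P(B_l)\le e^{-\lambda_l/C}$.

These bounds sum to $o(1)$. Hence $\Lambda_n\le(\log K)^{1-\varepsilon/2}$ with high probability.

Finally, a protocol finds $k$ with $\mathbb P_0$-probability at most $1/K$. Apply (B.2), with $y=\log K$, to the event that it finds $k$ and $\Lambda_n\le(\log K)^{1-\varepsilon/2}$. This event has probability $o(1)$, which completes the proof. $\square$

## References

[1] Abbasi-Yadkori Y, Pál D and Szepesvári C 2011 Improved algorithms for linear stochastic bandits *Adv. Neural Inf. Process. Syst.* **24**

[2] Borcea L, Papanicolaou G and Tsogka C 2007 Optimal waveform design for array imaging *Inverse Problems* **23** 1973–2020

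[3] Braslavsky J, Middleton R and Freudenberg J 2007 Feedback stabilization over signal-to-noise ratio constrained channels *IEEE Trans. Autom. Control* **52** 1391–1403

[4] Chai A, Moscoso M and Papanicolaou G 2013 Robust imaging of localized scatterers using the singular value decomposition and $\ell_1$ minimization *Inverse Problems* **29** 025016

[5] Chai A, Moscoso M and Papanicolaou G 2013 Imaging strong localized scatterers with sparsity promoting optimization, arXiv:1309.7664

[6] Dunford N and Schwartz J T 1963 *Linear Operators, Part II* (New York: Interscience) chapter XI

[7] Gill R and Levit B 1995 Applications of the van Trees inequality: a Bayesian Cramér–Rao bound *Bernoulli* **1** 59–79

[8] Hardt M and Price E 2014 The noisy power method: a meta algorithm with applications *Adv. Neural Inf. Process. Syst.* **27**

[9] Haupt J, Castro R and Nowak R 2011 Distilled sensing: adaptive sampling for sparse detection and estimation *IEEE Trans. Inform. Theory* **57** 6222–6235

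[10] Jiang T and Yu W 2024 Active sensing for reciprocal MIMO channels, arXiv:2403.00134

[11] Kacham P and Woodruff D P 2023 Lower bounds on adaptive sensing for matrix recovery, arXiv:2311.17281

[12] Meyer R A, Musco C and Musco C 2023 On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation, arXiv:2305.02535

[13] Montaldo G, Tanter M and Fink M 2004 Revisiting iterative time reversal processing: application to detection of multiple targets *J. Acoust. Soc. Am.* **115** 776–784

[14] Ogbe D, Love D J and Raghavan V 2016 Noisy beam alignment techniques for reciprocal MIMO channels, arXiv:1609.03601

[15] Oja E 1982 A simplified neuron model as a principal component analyzer *J. Math. Biol.* **15** 267–273

[16] Prada C, Thomas J and Fink M 1995 The iterative time reversal process: analysis of the convergence *J. Acoust. Soc. Am.* **97** 62–71

[17] Rajaraman N, Han Y, Jiao J and Ramchandran K 2023 Statistical complexity and optimal algorithms for non-linear ridge bandits, arXiv:2302.06025

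[18] Simchowitz M, El Alaoui A and Recht B 2018 Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, arXiv:1804.01221

[19] Tropp J A 2006 Just relax: convex programming methods for identifying sparse signals in noise *IEEE Trans. Inform. Theory* **52** 1030–1051

[20] Vershynin R 2018 *High-Dimensional Probability* (Cambridge: Cambridge University Press)
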